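# Sharp almost sure rates for MCMC with resampling from the past

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Atchadé's sampler in which, every $m$ steps, a Markov chain restarts from a uniformly chosen point of its own past. Let the kernel be $V$-uniformly ergodic with rate $r$, let $q$ solve $q=m^{-1}\sum_{j=1}^m r^{jq}$, and suppose that $q>1/2$. For $m=1$ this means $q=r^q$ and $r>1/4$. We prove that the Monte Carlo error of a bounded function is almost surely $o(n^{q-1}/\sqrt{\log n})$, and we construct kernels showing that this bound cannot be improved by any factor tending to zero. The rate is polynomially faster than the root mean square error of these kernels. We also treat an arbitrary irreducible kernel with a small set, a square integrable function and almost every starting point. There the almost sure growth exponent of the partial sums, when strictly between $1/2$ and $1$, is the fixed point of their moment exponents. For reversible kernels it is determined by the top of the spectral measure of the function.

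**AMS 2020 subject classifications:** Primary 60F15, 65C40; secondary 60J05, 60J80.

**Keywords and phrases:** Adaptive MCMC, Resampling from the past, Pólya urns, Marcinkiewicz–Zygmund law, Geometric ergodicity.

## 1. Introduction

A Markov Chain Monte Carlo (MCMC) sampler is often run only once, so it matters how fast the error decreases along a single path. For a geometrically ergodic chain and a bounded function, the mean square error answers this question up to an iterated logarithm. For a sampler that reuses its past, it can give the wrong power of $n$.

Atchadé [2] introduced a sampler that periodically restarts from one of its earlier observations. Under geometric ergodicity, and with resampling at every step, he bounded its mean square error by $Cn^{-\min(1,2(1-\rho))}$ for some $\rho<1$. In terms of the convergence rate $r$ of the kernel, his proof gives $\rho=\sqrt r$. Remark 2.1 of [2] leaves open whether the bounds of that paper are optimal.

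In this paper we find how far this rate can be improved. Let $m$ be the time between resamplings, let $q$ solve $q=m^{-1}\sum_{j\le m}r^{jq}$, and suppose $q>1/2$. For bounded functions, the worst case mean square exponent cannot be improved. Nevertheless, the error is almost surely
$$o\big(n^{q-1}(\log n)^{-1/2}\big),$$
which is polynomially smaller. A matching construction shows that this almost sure bound is exact, including the logarithm.

Our second result is a lower bound for each individual sampler. For an irreducible kernel with a small set, a centered square integrable function and $1/2<\theta<1$, partial sums can be $O(n^\theta)$ with positive probability only if they satisfy a weak $L^{1/\theta}$ maximal inequality. This leads to a fixed point formula for the almost sure exponent. For reversible kernels the formula is explicit, and it shows that the slow convergence simulated in [2] occurs on almost every path.

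The empirical measure of the sampler is a measure-valued Pólya urn ([5, 15]). On a finite state space its fluctuations are governed by the eigenvalues of the kernel ([3, 12]). On infinite spaces, almost sure convergence is proved in [4, 16]. The best general rate known to us is Theorem 2.10 of Janson, Mailler and Villemonais [13]. Under Lyapunov and spectral conditions it gives, for a range of $\delta<1/2$, an almost sure error $o(n^{-\delta})$ together with a mean square error $O(n^{-2\delta})$. It therefore never beats the mean square exponent, and for our examples no choice of Lyapunov function in that theorem gives the true rate. The limit theorems of [13, 7] identify rates polynomially slower than $n^{-1/2}$ when these come from isolated eigenvalues. We need no eigenvalues.

Several of our tools are borrowed. The continuous time embedding is due to Athreya and Karlin [3], and our martingale decomposition is a continuous time form of the one in [2]. Truncation and moments of order below two are the usual route to almost sure rates for branching martingales ([1, 11]). Chains with signed deterministic excursions were used as counterexamples by Häggström [10]. The principle that almost sure bounds can force weak type inequalities goes back to Stein [19] and Burkholder [6]. The spectral argument for reversible kernels is in the spirit of [18].

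Section 2 gives the optimal rate under geometric ergodicity. Section 3 gives the exponent of an individual sampler. Section 4 concludes, and the proofs are in Section 5.

## 2. The optimal rate under geometric ergodicity

### 2.1. The algorithm

Let $P$ be a transition kernel on $(\mathcal X,\mathcal B)$ with invariant distribution $\pi$, and fix an integer $m\ge1$.

**Algorithm 2.1.** *Draw $X_0\sim\mu$. For $n\ge1$:*

*(i) if $m$ divides $n$, pick $Y$ uniformly from the list $X_0,\dots,X_{n-1}$ and draw $X_n\sim P(Y,\cdot)$;*

*(ii) otherwise draw $X_n\sim P(X_{n-1},\cdot)$.*

This is Algorithm 2.1 of [2] with $T=P$. A burn-in period only changes $\mu$. We write $\Pr_\mu$ and $\mathbb E_\mu$ for the law and expectation of the sampler, and set
$$S_n(f)=\sum_{k=0}^{n-1}f(X_k),\qquad \pi_n(f)=\frac{S_n(f)}n,\qquad \phi(z)=\frac1m\sum_{j=1}^m z^j .$$
Given $r\in(0,1)$, the map $\theta\mapsto\phi(r^\theta)$ decreases from $1$ to $\phi(r)$ on $[0,1]$. Hence there is a unique $q\in(0,1)$ with
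$$q=\phi(r^q).\tag{1}$$
We have $q>1/2$ exactly when $\phi(\sqrt r)>1/2$, and then $\phi(r)<q<\phi(\sqrt r)$.

### 2.2. A toy example

Take integers $2\le L_1<L_2<\cdots$ and put $p_k=(1-r)2^{-k-1}r^{L_k}$. Define a kernel on $\mathbb Z$ by
$$P(0,\pm L_k)=\frac{p_k}2,\qquad P(0,0)=1-\sum_kp_k,\qquad P(x,x-\operatorname{sgn}x)=1\quad(x\ne0).\tag{2}$$
The chain occasionally jumps away from $0$ and then walks straight back. Let $f=\operatorname{sgn}$, so that $\pi(f)=0$.

Here is a heuristic for $m=1$. The sampler first reaches the height $L=L_k$ near time $r^{-L}$. By time $n=r^{-L}e^s$, this visit has about $s^L/L!$ descendants that have not returned to $0$, all with the same sign. Relative to $n^q$, this number is largest near $s=L/q$, where it is of order $n^q/\sqrt{\log n}$. The mean square error is larger because it also counts the rare runs that reach height $L$ at the very beginning.

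### 2.3. Theoretical discussion

For a signed measure $\sigma$, write $\|\sigma\|_V=|\sigma|(V)$. We use only the following part of Assumption (A) of [2].

**Assumption (A):** *There are a measurable $V:\mathcal X\to[1,\infty)$ with $\pi(V)<\infty$, and constants $r\in(0,1)$ and $C<\infty$, such that*
$$\|P^n(x,\cdot)-\pi\|_V\le CV(x)r^n,\qquad x\in\mathcal X,\ n\ge0 .$$

**Theorem 2.1.** *Assume (A) and define $q$ by (1). Let $f$ be measurable, with $\pi(f)=0$ and $|f|\le CV^\alpha$ for some $\alpha\in[0,1)$. The following hold almost surely, for every initial distribution.*

1. *For every $\varepsilon>0$, $\ \pi_n(f)=O\big(n^{\max(1/2,\alpha,q)-1+\varepsilon}\big)$.*
2. *If $q>\max(1/2,\alpha)$, then*
$$n^{1-q}\sqrt{\log n}\;\pi_n(f)\longrightarrow0 .\tag{3}$$

**Theorem 2.2.** *Let $m$ and $r$ be such that $q>1/2$, and let $\varepsilon_n>0$ tend to $0$. The heights $L_k$ can be chosen so that the kernel (2) and $f=\operatorname{sgn}$ have the following properties.*

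1. *Assumption (A) holds with this $r$ and $V(x)=r^{-|x|}$.*
2. *For every initial distribution, almost surely,*
$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\,n^{1-q}\sqrt{\log n}\;|\pi_n(f)|=\infty .$$
3. *The mean square error satisfies*
$$\limsup_{n\to\infty}\frac{\log\mathbb E_\pi[\pi_n(f)^2]}{\log n}=-2\big(1-\phi(\sqrt r)\big).$$

*Proof.* See Sections 5.3 and 5.4. □

**Remark 2.1.** For $m=1$ and $r=1/2$ we get $q\approx0.641$. The worst root mean square error has exponent about $-0.293$, while the worst almost sure error has exponent about $-0.359$. For $m=1$, Assumption (A) guarantees the classical exponent $-1/2$ for bounded functions exactly when $r\le1/4$. On finite state spaces the corresponding threshold is $1/2$.

## 3. The rate of a given sampler

### 3.1. A fixed point formula

We now drop geometric ergodicity.

**Assumption (B):** *$P$ is $\pi$-irreducible. There are a set $\mathcal D$ with $\pi(\mathcal D)>0$, an integer $\ell\ge1$, a number $\delta>0$ and a probability measure $\nu$ such that $P^\ell(x,\cdot)\ge\delta\nu$ for all $x\in\mathcal D$.*

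When $\mathcal B$ is countably generated, the second part follows from the first ([17], Theorem 5.2.2). Invariance of $\pi$ gives $\nu\le\pi/(\delta\pi(\mathcal D))$.

For $f\in L^2(\pi)$ and $\theta\in[1/2,1]$, define
$$R_\theta=\sup_{n\ge1}\frac{|S_n(f)|}{n^\theta},\qquad 
\zeta(\theta)=\limsup_{n\to\infty}\frac{\theta\,\log^+\mathbb E_\nu|S_n(f)|^{1/\theta}}{\log n}.$$
Thus $\zeta(\theta)\in[0,1]$ is the growth exponent of $S_n(f)$ in $L^{1/\theta}$. By Hölder's inequality, $\zeta$ is convex and nonincreasing. Put
$$q(f)=\inf\{\theta\in[1/2,1]:\zeta(\theta)\le\theta\}.$$
If $1/2<q(f)<1$, continuity shows that $q(f)$ is the unique fixed point of $\zeta$.

**Theorem 3.1.** *Assume (B). Let $f\in L^2(\pi)$ with $\pi(f)=0$.*

1. *For $\theta\in(1/2,1)$, the following are equivalent:*
   - *(a) $\Pr_\pi(R_\theta<\infty)>0$;*
   - *(b) $\Pr_\pi(R_\theta<\infty)=1$;*
   - *(c) $\sup_{a>0}a^{1/\theta}\Pr_\nu(R_\theta>a)<\infty$.*
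2. *For every $\mu\ll\pi$, $\Pr_\mu$-almost surely,*
$$\max\Big\{\frac12,\ \limsup_{n\to\infty}\frac{\log|S_n(f)|}{\log n}\Big\}=q(f).\tag{4}$$

*Proof.* See Section 5.5. □

**Remark 3.1.** Suppose $1/2<\zeta(1/2)<1$. Then $q(f)\le\zeta(1/2)$. By convexity, equality holds if and only if $\zeta(1)=\zeta(1/2)$. So the root mean square exponent is seen along the paths exactly when the mean absolute error has that same exponent.

### 3.2. Reversible kernels

If $P$ is reversible and $f\ne0$ in $L^2(\pi)$, let $r_f$ be the largest point in the support of the spectral measure of $f$ for $P$. It need not be an eigenvalue, and it may equal $1$.

**Theorem 3.2.** *Assume (B) and let $P$ be reversible. For every nonzero $f\in L^2(\pi)$ with $\pi(f)=0$,*
$$q(f)=\max\{1/2,\phi(r_f)\}.$$
*If $q(f)>1/2$, then also $\limsup_n\log\mathbb E_\pi[\pi_n(f)^2]/\log n=-2(1-q(f))$.*

*Proof.* See Section 5.6. □

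### 3.3. Illustrative example: Random Walk Metropolis

Section 2.2 of [2] simulates the Random Walk Metropolis kernel with target $N(0,1)$ and proposal standard deviation $0.1$, with $m=10$, $X_0\sim\pi$ and $f(x)=x$. This kernel is reversible and satisfies (B). Since a move is never longer than its proposal,
$$1-r_f\le1-\langle f,Pf\rangle_\pi=\tfrac12\mathbb E_\pi(X_1-X_0)^2\le0.005 .$$
Hence $q(f)\ge\phi(0.995)\ge0.9725$. By Theorems 3.1 and 3.2, almost every run has $|\pi_n(f)|>n^{-0.028}$ for infinitely many $n$.

## 4. Conclusion

When $q>1/2$, the optimality question of [2] has different answers in mean square and along paths. The worst case mean square exponent for bounded functions is determined by $\phi(\sqrt r)$. The almost sure error always obeys the smaller bound (3), and Assumption (A) allows nothing better. For reversible kernels satisfying (B), the two exponents coincide whenever they are slower than the classical one.

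When $q\le\max(1/2,\alpha)$ we have bounded only the power of $n$. We have not treated resampling kernels $T\neq P$, nor the multiple chain algorithm of [2].

## 5. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

### 5.1. A branching process

Call $(X_{km},\dots,X_{km+m-1})$ the $k$-th *block*. Let $(N_t)$ be a rate one Yule process with $N_0=1$, independent of the sampler. Then $N_t$ is geometric with mean $e^t$, and $e^{-t}N_t\to W\in(0,\infty)$ almost surely. Set
$$Z_t=\sum_{k<mN_t}\delta_{X_k},\qquad\text{so that}\qquad Z_t(f)=S_{mN_t}(f).$$

This is a branching process whose particles neither move nor die. At rate $1/m$, independently of the others, a particle at $x$ gives birth to a block distributed as the next $m$ states of a $P$-chain started at $x$. Under $\Pr_\mu$ the process starts from one block. We will sometimes start it from a single particle instead.

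Let $(\mathcal G_t)$ be its filtration and let $M=\phi(P)$. Then
$$\mathbb E[Z_{t+s}(f)\mid\mathcal G_t]=Z_t(e^{sM}f).$$
Let $\eta$ be the point measure of the birth times and positions of the particles born after time $0$. Its compensator is $du\,Z_uM(dx)$. Write $\tilde\eta$ for $\eta$ minus its compensator, and put $J_t(f)=\int_{(0,t]\times\mathcal X}f(x)\,\tilde\eta(du,dx)$. Then
$$Z_t(f)=Z_0(f)+\int_0^tZ_u(Mf)\,du+J_t(f),\tag{5}$$
$$Z_t(f)=Z_0(e^{tM}f)+\int_{(0,t]\times\mathcal X}e^{(t-u)M}f(x)\,\tilde\eta(du,dx).\tag{6}$$
Identity (6) follows by differentiating $u\mapsto Z_u(e^{(t-u)M}f)$ between births. We use these identities for bounded $f$, for $|f|\le CV$ under (A) with $\mu(V)<\infty$, and for $f\in L^2(\pi)$ with $\mu\le C\pi$. In each case all terms are integrable.

**Lemma 5.1.** *For $1\le p\le2$,*
$$\mathbb E\sup_{u\le t}|J_u(f)|^p\le C\int_0^t\mathbb E\,Z_uM(|f|^p)\,du,\tag{7}$$
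$$\mathbb E|Z_t(f)|^p\le C\,\mathbb E\,Z_0(|e^{tM}f|^p)+C\int_0^t\mathbb E\,Z_uM(|e^{(t-u)M}f|^p)\,du.\tag{8}$$

*Proof.* The integral of a deterministic function against $\tilde\eta$ is a martingale of finite variation. By the Burkholder–Davis–Gundy inequality and $p/2\le1$, the $p$-th moment of its supremum is at most $C\,\mathbb E\sum|\text{jump}|^p$. Each jump is a sum of $m$ terms, and $|\sum_{i\le m}a_i|^p\le m^{p-1}\sum_i|a_i|^p$. Taking compensators gives (7), and together with (6) it gives (8). □

The next lemma passes between the two clocks. It also turns bounds at fixed times into maximal bounds.

**Lemma 5.2.** *Let $f\in L^2(\pi)$, $\mu\le C\pi$, $1\le p\le2$ and $\beta\ge1/2$.*

1. *If $\|S_n(f)\|_p\le Cn^\beta$ for all $n$, then $\|Z_t(f)\|_p\le Ce^{\beta t}$ for all $t$.*
2. *If $\|Z_t(f)\|_p\le Ce^{\beta t}$ for all $t$, then $\|\max_{k\le n}|S_k(f)|\|_p\le Cn^\beta(1+\log n)^2$. In particular $S_n(f)=O(n^{\beta+\varepsilon})$ almost surely, for every $\varepsilon>0$.*

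*Proof.* Part 1 follows by conditioning on $N_t$.

For part 2 we first bound $Z_t(Mf)$. Fix $t$ and put
$$F(h)=Z_t(e^{hM}f)=\mathbb E[Z_{t+h}(f)\mid\mathcal G_t],\qquad 0\le h\le1 .$$
Then $\|F(h)\|_p\le Ce^{\beta t}$. Every $X_k$ has law at most $C\pi$, so conditioning on $N_t$ gives $\|Z_t(M^jf)\|_2\le Ce^t$ for all $j$. The Taylor polynomial $F_d$ of $F$ of degree $d=\lceil t\rceil+1$ therefore satisfies $\|F(h)-F_d(h)\|_p\le Ce^t/d!\le C$.

The Markov brothers' inequality states that $|g'(0)|\le2d^2\max_{[0,1]}|g|$ for real polynomials $g$ of degree at most $d$. Apply it to $g(h)=\mathbb E[\xi F_d(h)]$, with $\xi$ in the unit ball of the dual of $L^p$. This yields
$$\|Z_t(Mf)\|_p\le C(1+t)^2e^{\beta t}.$$
By (5), and (7) with exponent $2$, the same bound holds for $\|\sup_{u\le t}|Z_u(f)|\|_p$.

The event $\{N_{\log n}\ge n\}$ has probability at least $1/e$ and is independent of the sampler. On it, $\max_{k\le n}|S_{mk}(f)|\le\sup_{u\le\log n}|Z_u(f)|$. Incomplete blocks add at most $m\max_{k<n}|f(X_k)|$, whose $L^2$ norm is $O(\sqrt n)$. This proves the maximal bound. The last claim follows from the Borel–Cantelli lemma along powers of $2$. □

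### 5.2. The coefficients of $e^{sM}$

Define $c_j(s)\ge0$ by $e^{s\phi(z)}=\sum_{j\ge0}c_j(s)z^j$. Then $e^{sM}=\sum_jc_j(s)P^j$ and $c_0\equiv1$. For a fixed $z\in(0,1)$, put
$$w_j(s)=z^je^{-s\phi(z)}c_j(s),\qquad v=z\phi'(z).$$

**Lemma 5.3.** *For all $j\ge0$ and $s\ge0$,*
$$\sqrt{1+s}\;w_j(s)+(1+s)|w_j'(s)|\le C\exp\Big(-\frac{|j-vs|}{\sqrt{1+s}}\Big).\tag{9}$$
*For all $j\ge1$,*
$$w_j(j/v)\ge c\,j^{-1/2}.\tag{10}$$

*Proof.* In this proof $\pi$ is the number. Let $\psi(b)=\phi(ze^b)-\phi(z)$. For real $a$, Cauchy's formula gives
$$w_j(s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{s\psi(a+i\xi)-j(a+i\xi)}\,d\xi .$$
Differentiating in $s$ inserts a factor $\psi(a+i\xi)$. For $|a|\le1$ we have $|\psi(a+i\xi)|\le C(|a|+|\xi|)$ and
$$\operatorname{Re}\psi(a+i\xi)\le\psi(a)-\frac{ze^a}m(1-\cos\xi)\le va+Ca^2-c\xi^2 .$$
The choice $a=\operatorname{sgn}(j-vs)/\sqrt{1+s}$ gives (9).

For (10), take $a=0$ and $s=j/v$, and rescale $\xi$ by $\sqrt s$. Dominated convergence gives $\sqrt s\,w_j(s)\to(2\pi\psi''(0))^{-1/2}$ as $j\to\infty$. Since every $w_j(j/v)$ is positive, (10) follows. □

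To obtain the logarithm in (3), we treat the whole path as one vector. Let $H$ be the separable Hilbert space of locally absolutely continuous functions $G$ on $[0,\infty)$ with
$$\|G\|_H^2=\int_0^\infty\Big((1+t)^{1/2}G(t)^2+(1+t)^{3/2}G'(t)^2\Big)dt<\infty .$$
For $j\ge1$ we have $w_j(0)=0$, and we extend $w_j$ by zero to negative arguments.

**Lemma 5.4.**

1. *Point evaluations are continuous on $H$, and every $G\in H$ satisfies $\sqrt t\,G(t)\to0$ as $t\to\infty$.*
2. *For $j\ge1$ and $u\ge0$, $\ \|w_j(\cdot-u)\|_H\le C(1+u/j)$.*

*Proof.* 1. The derivative of $(1+t)G^2$ is $G^2+2(1+t)GG'$, whose $L^1$ norm is at most $2\|G\|_H^2$. So $(1+t)G^2$ has a limit at infinity. The limit is $0$ because $(1+t)^{1/2}G^2$ is integrable. It also follows that $(1+t)G(t)^2\le2\|G\|_H^2$.

2. Write $t=u+s$ and $\Delta=|j-vs|/\sqrt{1+s}$. From $j\le vs+\Delta\sqrt{1+s}$ and $vs\le j+\Delta\sqrt{1+s}$ we get
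$$j\le C(1+s)(1+\Delta),\qquad 1+s\le Cj(1+\Delta)^2 .$$
The second inequality gives $1+(j-vs)^2/j\le C(1+\Delta)^4$. By (9), the integrand in $\|w_j(\cdot-u)\|_H^2$ is at most
$$C\Big(1+\frac u{1+s}\Big)^{3/2}\frac{e^{-2\Delta}}{\sqrt{1+s}}\ \le\ C\Big(1+\frac uj\Big)^{3/2}\frac{j^{-1/2}}{1+(j-vs)^2/j},$$
where the powers of $1+\Delta$ have been absorbed by $e^{-2\Delta}$. Integrating over $s$ gives the claim. □

### 5.3. Proof of Theorem 2.1

By conditioning on $X_0$, we may assume $\mu(V)<\infty$. By (A), $\mathbb E Z_uM=me^u\mu_u$ for probability measures $\mu_u$ with
$$\|\mu_u-\pi\|_V\le Ce^{-u}\sum_jc_j(u)r^j=Ce^{-(1-\phi(r))u}.\tag{11}$$

The law of $X_k$ is a mixture of the measures $\mu P^j$, so $\sup_k\mathbb EV(X_k)<\infty$. By the Borel–Cantelli lemma, $\max_{k<n}|f(X_k)|=O(n^{\alpha+\varepsilon})$ almost surely. If $t$ is the first time at which $N_t=\lfloor n/m\rfloor$, then $n\sim mWe^t$ and $S_n(f)-Z_t(f)=O(n^{\alpha+\varepsilon})$. It is thus enough to prove the corresponding bounds on $Z_t(f)$.

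Hölder's inequality for the measure $|P^j(x,\cdot)-\pi|$, whose mass is at most $2$, gives
$$|P^jf(x)|\le C\,(V(x)r^j)^\theta,\qquad\alpha\le\theta\le1 .\tag{12}$$

*Proof of Theorem 2.1, part 1.* By (12), $|e^{sM}f|\le CV^\theta e^{s\phi(r^\theta)}$. For $\max(1/2,\alpha)\le\theta\le1$, (8) and (11) then give
$$\|Z_t(f)\|_{1/\theta}\le C(1+t)\,e^{t\max(\theta,\phi(r^\theta))}.\tag{13}$$
The same bound holds for $Mf$, which satisfies the same hypotheses as $f$.

Take $\theta=\max(1/2,\alpha,q)$, so that $\phi(r^\theta)\le\theta$. By (5) and (7),
$$\Big\|\sup_{u\le t}|Z_u(f)|\Big\|_{1/\theta}\le C(1+t)e^{\theta t}.$$
Conclude by the Borel–Cantelli lemma along integer $t$. □

*Proof of Theorem 2.1, part 2.* Use Section 5.2 with $z=r^q$, so that $\phi(z)=q$. Define
$$G_{u,x}(t)=e^{-qu}\sum_{j\ge1}z^{-j}P^jf(x)\,w_j(t-u).$$
Separating the term $j=0$ in (6) gives
$$e^{-qt}Z_t(f)=e^{-qt}Z_0(e^{tM}f)+e^{-qt}J_t(f)+\int_{(0,t]\times\mathcal X}G_{u,x}(t)\,\tilde\eta(du,dx).\tag{14}$$
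The first term on the right is $O(e^{(\phi(r)-q)t})$. By (7) and the Borel–Cantelli lemma, the second is almost surely $O(e^{(\max(1/2,\alpha)+\varepsilon-q)t})$. Both decay exponentially. By Lemma 5.4, it remains to show that the third term, as a function of $t$, almost surely belongs to $H$.

Write $V(x)=r^{-L}$ with $L\geq0$ real. Apply (12) with $\theta=\alpha$ for $j\le L$, and with $\theta=1$ for $j>L$. Since $\alpha<q<1$,
$$z^{-j}|P^jf(x)|\le CV(x)^qe^{-c|j-L|}.$$
Put $y=u-\log V(x)$. We have $1/j\le(2+|j-L|)/(1+L)$ and $u/(1+L)\le|y|+C$. Lemma 5.4 therefore gives
$$\|G_{u,x}\|_H\le Ce^{-qy}\sum_{j\ge1}e^{-c|j-L|}\Big(1+\frac uj\Big)\le C(1+|y|)e^{-qy}.$$

Let $\Gamma(u,x)$ equal $\|G_{u,x}\|_H^2$ if $y\ge0$, and $\|G_{u,x}\|_H$ if $y<0$. As $e^u=V(x)e^y$,
$$e^u\Gamma(u,x)\le CV(x)\,\omega(y),\qquad \omega(y)=(1+|y|)^2e^{-\min(2q-1,\,1-q)|y|}.$$
The function $\omega$ is bounded and integrable because $1/2<q<1$. By (11),
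$$\mathbb E\int\Gamma\,d\eta\ \le\ C\,\pi(V)\int_{\mathbb R}\omega(y)\,dy+C\sup\omega\int_0^\infty\|\mu_u-\pi\|_V\,du\ <\ \infty .\tag{15}$$

Split the $H$-valued integral $I_T=\int_{(0,T]\times\mathcal X}G_{u,x}\,\tilde\eta(du,dx)$ according to the sign of $y$. The part with $y\ge0$ is a martingale in $T$ whose second moment is at most $m\,\mathbb E\int\Gamma\,d\eta$. The part with $y<0$ has expected total variation at most $2\,\mathbb E\int\Gamma\,d\eta$. By (15), $I_T$ converges almost surely in $H$ to some $I_\infty$. Since $G_{u,x}(t)=0$ for $u\ge t$, the third term of (14) equals $I_\infty(t)$ for every $t$. □

### 5.4. Proof of Theorem 2.2

Replacing $\varepsilon_n$ by $\sup_{j\ge n}\varepsilon_j$, we may assume that it is nonincreasing. Let $z=r^q$ and $v=z\phi'(z)$. Choose increasing integers $L_k>k^2$ so large that
$$s_k=(L_k-1)/v\qquad\text{satisfies}\qquad\varepsilon_{\lceil s_k\rceil}\le4^{-k}.$$

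*Proof of part 1.* Let $\bar p_j=\sum_{k:L_k\ge j}p_k$. Then
$$\sum_{j\ge1}r^{-j}\bar p_j\le\frac1{1-r}\sum_kp_kr^{-L_k}=\frac12 .\tag{16}$$
The chain is irreducible and positive recurrent, with $\pi(x)=\pi(0)\bar p_{|x|}/2$ for $x\ne0$. In particular $\pi(V)<\infty$.

Fix $x$ and put $\sigma_n=P^n(x,\cdot)-\pi$. On $\mathbb Z\setminus\{0\}$, let $Q$ be the step toward $0$, killed on reaching $0$. Let $\kappa$ and $\sigma_n^\circ$ be the restrictions of $P(0,\cdot)$ and $\sigma_n$ to $\mathbb Z\setminus\{0\}$. Then $QV\le rV$, the mass of $\kappa Q^{j-1}$ is $\bar p_j$, and
$$\sigma_n^\circ=\sigma_0^\circ Q^n+\sum_{i<n}\sigma_i(0)\,\kappa Q^{n-1-i}.\tag{17}$$
Since $\sigma_n$ has total mass zero, the numbers $a_n=r^{-n}|\sigma_n(0)|$ satisfy
$$a_n\le r^{-n}|\sigma_0|(\{y:|y|>n\})+\sum_{i<n}a_i\,r^{-(n-i)}\bar p_{n-i}.$$
Sum over $n\le N$, use (16), and let $N\to\infty$. This gives $\sum_na_n\le2\|\sigma_0\|_V/(1-r)$. Returning to (17),
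$$r^{-n}\|\sigma_n\|_V\le a_n+\|\sigma_0\|_V+r^{-1}\kappa(V)\sum_ia_i\le CV(x).\qquad\square$$

*Proof of part 2.* Set
$$u_k=\log(k/p_k),\qquad t_k=u_k+s_k,\qquad b_k=\tfrac12c_{L_k-1}(s_k).$$
By (10) and the definition of $p_k$,
$$b_k\ge c\,r^{-qL_k}e^{qs_k}s_k^{-1/2}\ge\frac c{k2^k}\,\frac{e^{qt_k}}{\sqrt{t_k}} .\tag{18}$$
We will show that $\Pr(|Z_{t_k}(f)|\ge b_k)\to1$.

Each $X_n$ with $n\ge1$ is obtained by one $P$-step from an earlier sample point, which we call its *parent*. A *founder* is a nonzero point whose parent is at $0$. Its *cluster* consists of itself and of its descendants along lines of parents that avoid $0$. All members of a cluster have the sign of the founder. Let $\mathcal A$ be the $\sigma$-field generated by $X_0$, the clock $N$, the parent relation and all the $|X_n|$. Given $\mathcal A$, the signs of the founders are independent and uniform.

*Step 1: many founders reach height $L_k$.* By Theorem 2.1, $\pi_n(\mathbf 1_{\{0\}})\to\pi(0)$ almost surely. By Lévy's conditional Borel–Cantelli lemma, the proportion of resampling times at which $Y=0$ also tends to $\pi(0)$. Since $N_{u_k}\sim Wk/p_k$, almost surely, for all large $k$, the sampler has made at least $\sqrt k/p_k$ draws from $P(0,\cdot)$ by time $u_k$.

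The successive draws from $P(0,\cdot)$ are independent, and each equals $\pm L_k$ with probability $p_k$. So the number of founders at $\pm L_k$ at time $u_k$ tends to infinity in probability.

*Step 2: many of them have large clusters.* We use a second moment estimate of the kind familiar for profiles of random recursive trees [9]. Start the branching process from one particle, and label each particle by the number of $P$-steps that separate it from the ancestor. The labels form the same branching process for the kernel $i\mapsto i+1$, started at $0$. Let $U_j(s)$ be the number of particles with label $j$ at time $s$. Then $\mathbb EU_j(s)=c_j(s)$.

For the label process and the function $\mathbf 1_{\{j\}}$, (9) gives
$$e^{sM}\mathbf 1_{\{j\}}(i)\le Cz^{i-j}e^{qs}(1+s)^{-1/2}.$$
Also $\sum_iz^{2i}\,\mathbb EZ_uM(\{i\})=\phi(z^2)e^{u\phi(z^2)}\le e^{qu}$. Hence, by (8),
$$\mathbb EU_j(s)^2\le Cz^{-2j}e^{2qs}\Big(\frac1{1+s}+\int_0^s\frac{e^{-qu}}{1+s-u}\,du\Big)\le\frac{Cz^{-2j}e^{2qs}}{1+s}.$$
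For $j=L_k-1$ and $s=s_k$, (10) shows that this is at most $C(\mathbb EU_j(s))^2$. The Paley–Zygmund inequality gives $\Pr(U_{L_k-1}(s_k)\ge b_k)\ge c$.

The founders of Step 1 reproduce independently after time $u_k$. The descendants of such a founder with label $L_k-1$ sit at $\pm1$ and belong to its cluster. Therefore the number $K_k$ of clusters with at least $b_k$ members at time $t_k$ tends to infinity in probability.

*Step 3: the signs do not cancel.* Erdős's inequality [8] says that a sum of $K$ numbers, each at least $b$ and carrying independent uniform signs, falls in a given open interval of length $2b$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. Apply it given $\mathcal A$ and the signs of the smaller clusters. Since $K_k\to\infty$ in probability, $\Pr(|Z_{t_k}(f)|<b_k)\to0$.

Thus, almost surely, $|Z_{t_k}(f)|\ge b_k$ for infinitely many $k$. Put $n_k=mN_{t_k}\sim mWe^{t_k}$. Eventually $n_k\ge\lceil s_k\rceil$, so $\varepsilon_{n_k}\le4^{-k}$. By (18), for infinitely many $k$,
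$$\frac{\sqrt{\log n_k}\,|S_{n_k}(f)|}{\varepsilon_{n_k}n_k^q}\ge c\,W^{-q}\,\frac{2^k}k .$$
The right side tends to infinity. □

*Proof of part 3.* The upper bound follows from (13) with $\theta=1/2$ and Lemma 5.2.

For the lower bound, symmetry gives $P^jf(L_k)=\mathbf 1_{\{j<L_k\}}$. Hence $\mathbb E[Z_t(f)\mid X_0=L_k]\ge c_{L_k-1}(t)$. Also $\pi(L_k)\ge c2^{-k}r^{L_k}$. Now apply (10) with $\sqrt r$ in place of $z$, at the time $t=(L_k-1)/(\sqrt r\,\phi'(\sqrt r))$. We obtain
$$\mathbb E_\pi Z_t(f)^2\ge\pi(L_k)\,c_{L_k-1}(t)^2\ge c\,2^{-k}t^{-1}e^{2t\phi(\sqrt r)} .$$
Since $L_k>k^2$, we have $k=o(t)$. By part 1 of Lemma 5.2, $\|S_n(f)\|_2$ cannot be $O(n^\beta)$ for any $\beta<\phi(\sqrt r)$. □

### 5.5. Proof of Theorem 3.1

We first show that the small set carries a positive fraction of the particles.

**Lemma 5.5.** *Under (B), $e^{-t}Z_t(\mathcal D)\to mW\pi(\mathcal D)$ in $\Pr_\pi$-probability.*

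*Proof.* The powers of $P$ are contractions of $L^2(\pi)$. So $Mh=h$ forces $Ph=h$, and $h$ is then constant by irreducibility. A Hilbert space contraction and its adjoint have the same fixed vectors. Hence the range of $I-M$ is dense among the centered functions.

The norm of $e^{s(M-I)}(I-M)$ is at most the $\ell^1$ distance between the Poisson law of mean $s$ and its shift by one. This distance tends to $0$. Therefore, for $g=\mathbf 1_{\mathcal D}-\pi(\mathcal D)$, we have $\gamma(s):=\|e^{s(M-I)}g\|_{L^2(\pi)}\to0$. By (8),
$$e^{-2t}\,\mathbb E_\pi Z_t(g)^2\le C\gamma(t)^2+C\int_0^te^{-u}\gamma(t-u)^2\,du\longrightarrow0 .$$
Since $Z_t(\mathcal D)=Z_t(g)+mN_t\pi(\mathcal D)$, the lemma follows. □

For a right-continuous path $y$, write $[y]_\theta=\sup_{t\ge0}e^{-\theta t}|y(t)|\in[0,\infty]$. The next lemma says that the rest of the process cannot reliably cancel a large fluctuation of one branch.

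**Lemma 5.6.** *Start the branching process from a single particle at $x$, or from a block whose first particle is at $x$, and write $\Pr$ for its law. For each $j\ge1$ there is a constant $C_j$, depending only on $j$ and $m$, such that for every path $y$ and every $a>0$,*
$$\Pr\nolimits_{P^j(x,\cdot)}\big([Z(f)]_\theta>2e^\theta a\big)\le C_j\Pr\big([Z(f)-y]_\theta>a\big).$$

*Proof.* For $i\geq 0$, let $A_i$ be the event that exactly $i$ blocks are born during $(0,1]$, the first from the given particle and each later one from the first particle of the preceding block. Its probability is positive and does not depend on positions.

Given $A_j$, write $Z_{1+\cdot}=Z'+Z''$, where $Z''$ consists of the last of these blocks and its descendants. Then $Z'$ has the law of $Z_{1+\cdot}$ given $A_{j-1}$, and $Z''$ has the law of $Z$ under $\Pr_{P^j(x,\cdot)}$. We do not need $Z'$ and $Z''$ to be independent.

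If $[Z''(f)]_\theta>2e^\theta a$, then one of the paths $(Z'+Z'')(f)$ and $Z'(f)$ is at distance more than $e^\theta a$ from $y(1+\cdot)$. Since $[g(1+\cdot)]_\theta\le e^\theta[g]_\theta$ for every path $g$, the inequality holds with the constant $1/\Pr(A_j)+1/\Pr(A_{j-1})$. Let $C_j$ be the larger of its values for the two kinds of start. □

*Proof of Theorem 3.1, part 1.* We first compare the clocks. Let
$$R'=\sup_{k\ge1}k^{-\theta}|S_{mk}(f)|,\qquad R''=\sup_{k\ge1}k^{-\theta}|f(X_{k-1})|.$$
Let $W_-$ and $W_+$ be the infimum and supremum of $e^{-t}N_t$. They lie in $(0,\infty)$ and are independent of the sampler. We have
$$m^{-\theta}R'\le R_\theta\le R'+mR'',\qquad W_-^\theta R'\le[Z(f)]_\theta\le W_+^\theta R' .$$
A union bound gives $\Pr_\pi(R''>a)\le\pi(|f|^{1/\theta})a^{-1/\theta}$. Thus $R_\theta$ and $[Z(f)]_\theta$ are finite on the same event, up to a $\Pr_\pi$-null set. Since $\nu\le C\pi$, statement (c) follows from
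$$\sup_{a>0}a^{1/\theta}\Pr\nolimits_\nu\big([Z(f)]_\theta>a\big)<\infty .\tag{19}$$

*(a) implies (19).* Choose $K>0$ so that $E=\{[Z(f)]_\theta\le K\}$ has positive $\Pr_\pi$-probability. By martingale convergence, $\Pr_\pi(E\mid\mathcal G_u)\to1$ on $E$. By Lemma 5.5, there is $c_0>0$ such that, for all large $u$, the event
$$\{\Pr\nolimits_\pi(E\mid\mathcal G_u)\ge7/8\}\cap\{Z_u(\mathcal D)\ge c_0e^u\}$$
has positive probability.

Fix such a $u$ and a configuration $x_1,\dots,x_N$ of $Z_u$ in this event. Let $Y_i$ be independent copies of the path $Z(f)$, started from single particles at $x_i$. With $a=Ke^{\theta u}$, the branching property gives
$$\Pr\Big(\Big[\sum_iY_i\Big]_\theta>a\Big)\le\frac18 .$$

Let $(Y_i')$ be an independent copy of $(Y_i)$. For independent symmetric random vectors $\xi_i$, Lévy's inequality states that $\Pr(\max_i\|\xi_i\|>b)\le2\Pr(\|\sum_i\xi_i\|>b)$ ([14], Proposition 2.3). It applies to $[\cdot]_\theta$ by passing to the limit over finite sets of times. Hence
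$$\Pr\Big(\max_i\,[Y_i-Y_i']_\theta>2a\Big)\le\frac12 .$$
By independence, $\sum_i\Pr([Y_i-Y_i']_\theta>2a)\le\log2$.

For each $x_i\in\mathcal D$, condition on $Y_i'$ and apply Lemma 5.6 with $j=\ell$. Since $P^\ell(x_i,\cdot)\ge\delta\nu$, we get
$$c_0e^u\,\delta\,C_\ell^{-1}\Pr\nolimits_\nu\big([Z(f)]_\theta>4Ke^{\theta(u+1)}\big)\le\log2 .$$
This holds for all large $u$, which proves (19).

*(c) implies (b).* Under (c), $[Z(f)]_\theta<\infty$ holds $\Pr_\nu$-almost surely. In Lemma 5.6 take $y=0$, integrate with respect to $\nu(dx)$, and let $a\to\infty$. It follows that the set $\{x:\Pr_x([Z(f)]_\theta=\infty)>0\}$ is null for every $\nu P^j$. By irreducibility it is $\pi$-null, which gives (b).

Finally, (b) clearly implies (a). □

*Proof of Theorem 3.1, part 2.* Since $\Pr_\mu\ll\Pr_\pi$, we may take $\mu=\pi$. Let $\bar q$ be the left side of (4). For every $\varepsilon>0$ the series $\sum_k|f(X_k)|(k+1)^{-1-\varepsilon}$ has finite mean, so $\bar q\le1$. For $\theta\in(1/2,1)$,
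$$\{\bar q<\theta\}\subset\{R_\theta<\infty\}\subset\{\bar q\le\theta\}.$$
By part 1, $\bar q$ is almost surely constant.

Let $\bar q<\theta<\theta'\le1$. By (c), $R_\theta\in L^{1/\theta'}(\Pr_\nu)$, so $\zeta(\theta')\le\theta<\theta'$. Hence $q(f)\le\bar q$. This inequality is trivial when $\bar q=1$.

Conversely, suppose $\zeta(\theta)\le\theta$. Both parts of Lemma 5.2, with $p=1/\theta$, give $S_n(f)=O(n^{\theta+\varepsilon})$ $\Pr_\nu$-almost surely, for every $\varepsilon>0$. Since $\nu\ll\pi$, the constant $\bar q$ is at most $\theta$. Hence $\bar q\le q(f)$. □

### 5.6. Proof of Theorem 3.2

Put $\lambda=\max\{1/2,\phi(r_f)\}$. The function $\phi$ is nonpositive on $[-1,0]$ and increasing on $[0,1]$. Hence $\|e^{sM}f\|_{L^2(\pi)}\le Ce^{\lambda s}$, and (8) gives $\|Z_t(f)\|_2\le C(1+t)e^{\lambda t}$ under $\Pr_\pi$. By Lemma 5.2,
$$\zeta(1/2)\le\limsup_{n\to\infty}\frac{\log^+\mathbb E_\pi S_n(f)^2}{2\log n}\le\lambda .\tag{20}$$
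Since $\zeta$ is nonincreasing, $q(f)\le\max\{1/2,\zeta(1/2)\}\le\lambda$. Both claims of the theorem follow from this and (20) once we show that $\phi(r_f)\le q(f)$.

We may assume $q(f)<1$. Fix $\theta\in(q(f),1)$. By (4), statement (a) of Theorem 3.1 holds. Assumption (B) remains true with $(\ell+j,\nu P^j)$ in place of $(\ell,\nu)$, so (19) holds for every $\nu P^j$. As $1/\theta>1$, the function $K(x)=\mathbb E_x[Z(f)]_\theta$ is integrable for every $\nu P^j$. By irreducibility it is finite $\pi$-almost everywhere.

Let $g=\sum_{i=0}^{m-1}P^if$. Then $\mathbb E_xZ_t(f)=e^{tM}g(x)$, so $|e^{tM}g|\le Ke^{\theta t}$ almost everywhere. Take $h\in L^2(\pi)$ with $\pi(|h|K)<\infty$. Such functions are dense in $L^2(\pi)$. Let $\sigma$ be the signed spectral measure of the pair $(h,g)$ for the self-adjoint operator $M$. Then
$$\Big|\int e^{ts}\,\sigma(ds)\Big|=|\langle h,e^{tM}g\rangle_\pi|\le\pi(|h|K)\,e^{\theta t},\qquad t\ge0 .$$
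Taking Laplace transforms in $t$, we see that $w\mapsto\int(w-s)^{-1}\sigma(ds)$ extends analytically from $\{\operatorname{Re}w>1\}$ to $\{\operatorname{Re}w>\theta\}$. By the Stieltjes inversion formula, $\sigma$ vanishes on $(\theta,1]$.

By density, the spectral projection $\Pi$ of $M$ on $(\theta,1]$ satisfies $\Pi g=0$. Now $Mf=Pg/m$ and $\Pi$ commutes with $P$, so $M\Pi f=0$. Since $\theta>0$, this gives $\Pi f=0$. The point $\phi(r_f)$ lies in the support of the spectral measure of $f$ for $M$, so $\phi(r_f)\le\theta$. Letting $\theta\downarrow q(f)$ completes the proof. □
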